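\documentclass[11pt,a4paper]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{natbib}

\newtheorem{obs}{Observation}
\newtheorem{rem}{Remark}
\newtheorem{exa}{Example}

\begin{document}

\title{From Thresholds to Social Optimum: A Short Proof of Global Stability for Aggregate-Based Tolls with Two Groups and Two Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\textbf{Abstract}
\end{center}
\begin{quote}
{\small This note gives an elementary proof of Fujishima's theorem that a toll based only on aggregate traffic makes a targeted social optimum globally stable under replicator dynamics. As in that theorem, two groups of drivers with different values of time choose between two independent paths, and the travel time on a path equals its load. The proof uses only the direction in which each group moves. Each group has a threshold for the difference between the two loads, and traffic that enters the interval between the thresholds cannot leave it. Every trajectory is therefore eventually monotone, and one chain of inequalities identifies its limit. The maximum-norm distance to the target never increases. It tends to zero exactly when every group--path pair used at the target is used initially, and in particular from every interior state.}
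\end{quote}

\section{Introduction}
In this note, we revisit the problem of pricing roads when drivers differ in their value of time (VOT) and the planner sees only how many drivers take each path. \citet{sandholm2002, sandholm2005} shows that charging the current congestion externality leads a population to an efficient state. With heterogeneous VOT, that externality depends on who is on the road, which the planner does not observe. \citet{fujishima2025} proposes to charge as if the traffic on each path had the composition that it has at a chosen social optimum. The main result of that paper, its Observation 4, states that this optimum is then globally stable under replicator dynamics when there are two groups and two independent paths with unit linear travel times.

Fujishima's proof, the only earlier one we know, constructs a Lyapunov function. It is a product of powers of the four masses, with a weight chosen so that a quadratic form bounding its derivative becomes a perfect square. This gives weak monotonicity. The square vanishes along a line through the target, so convergence requires a further step, which is left implicit there.

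We replace this construction by three comparisons of signs. First, the group that is farther from its target never moves away from it, which gives stability. Second, each group eventually stops changing direction, which gives convergence. Third, a limit other than the target would force the two groups to be indifferent between the paths at the same traffic level, which different VOTs rule out. The argument needs no auxiliary function beyond the distance to the target, no weights or matrices, and no Lyapunov theorem or invariance principle. Because the speeds of adjustment play no role, it also applies to other dynamics (Remark \ref{rem:other}).

The techniques are classical, and our contribution is to show that they suffice here. Closest in method is the phase-plane analysis of two competing species, in which orbits are trapped between nullclines \citep[Chapter 3]{hofbauer1998}. \citet{hirsch1985} proves eventual monotonicity for planar cooperative systems in general, and the replicator system below is cooperative after one coordinate is reversed. Our last step combines the familiar reason why limits of interior replicator orbits are equilibria \citep[Chapter 7]{hofbauer1998} with the usual comparison argument for uniqueness of equilibrium on parallel roads \citep[see][]{milchtaich2005}. We prove everything that we use.

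Another related study is \citet{cianfanelli2019}, who use monotonicity to prove global stability of logit dynamics in heterogeneous routing games on parallel routes. Their argument rests on a closed system of equations for the aggregate flows, which replicator dynamics do not provide. \citet{ghosh2026} proves convergence for two players with scalar actions and for routing on two links, but in games with finitely many players under best-response dynamics.

Section 2 describes the game and its social optima. Section 3 writes the tolled dynamics in terms of thresholds and states the stability result. Section 4 concludes, and the Appendix contains the proofs.

\section{Congestion Game with Two Groups and Two Paths}
Groups $r=1,2$ have masses $m_r>0$, with $m_1+m_2=1$, and VOTs $\theta_r>0$. Each driver takes path $k=1$ or path $k=2$. A {\it population state} $z$ lists the masses $z_{rk}\ge 0$ of group $r$ on path $k$, where $z_{r1}+z_{r2}=m_r$, and $Z$ is the set of these states. The load on path $k$ is $x_k=z_{1k}+z_{2k}$, and a driver of group $r$ on that path bears the time cost $\theta_r x_k$. This is the case $K=R=2$, $\Phi=I_K$ of \citet{fujishima2025}.

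We describe a state by the imbalances
\[
u_r=z_{r1}-z_{r2}\in[-m_r,m_r],\qquad U=u_1+u_2=x_1-x_2 ,
\]
so that $x_1=(1+U)/2$ and $x_2=(1-U)/2$. Exchanging the names of the paths reverses the signs of $u_1$, $u_2$ and $U$.

\subsection{Social welfare}
Social welfare is the negative of the total time cost:
\begin{equation}\label{eq:sw}
SW(z)=-\sum_{r,k}\theta_r z_{rk}x_k
=-\tfrac12\big[\theta_1m_1+\theta_2m_2+U\,(\theta_1u_1+\theta_2u_2)\big].
\end{equation}
Fix any maximizer $z^\ast$ of $SW$ on $Z$, called the {\it target}, and mark its coordinates with an asterisk. The average VOT on path $k$ at the target is
\[
a_k=\frac{\theta_1z^\ast_{1k}+\theta_2z^\ast_{2k}}{x_k^\ast}.
\]

\begin{obs}\label{obs:sorting}
Suppose $\theta_1\ne\theta_2$. Then both paths are used at $z^\ast$, so that $a_1$ and $a_2$ are well defined, and $a_1\neq a_2$.
\end{obs}
\begin{proof}
See Appendix.
\end{proof}

If instead $\theta_1=\theta_2$, then \eqref{eq:sw} shows that the optima are the states with $U=0$. Both paths are again used, but $a_1=a_2$.

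\section{Aggregate-based tolls}
Fujishima's toll on path $k$ is $\tau_k(x)=a_kx_k$. The cost of that path to group $r$, toll included, is $C_{rk}=(\theta_r+a_k)x_k$, and the {\it replicator dynamics} are
\begin{equation}\label{eq:replicator}
\dot z_{rk}=z_{rk}\left(\frac{z_{r1}C_{r1}+z_{r2}C_{r2}}{m_r}-C_{rk}\right).
\end{equation}
Solutions remain in $Z$ for all time. Since $\dot z_{rk}$ is a bounded multiple of $z_{rk}$, each $z_{rk}$ is either always zero or always positive.

\subsection{Two thresholds}
Substituting $x_1=(1+U)/2$ and $x_2=(1-U)/2$ gives
\begin{equation}\label{eq:gap}
C_{r2}-C_{r1}=\kappa_r(b_r-U),\quad\text{where}\quad
\kappa_r=\theta_r+\frac{a_1+a_2}{2}>0,\quad b_r=\frac{a_2-a_1}{2\kappa_r}.
\end{equation}
Thus group $r$ prefers path 1 when $U$ is below its {\it threshold} $b_r$, and path 2 when $U$ is above it. By Observation \ref{obs:sorting},
\begin{equation}\label{eq:distinct}
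\theta_1\neq\theta_2\ \Longrightarrow\ b_1\neq b_2 .
\end{equation}
Equation \eqref{eq:replicator} says that $\dot z_{r1}=-\dot z_{r2}=z_{r1}z_{r2}(C_{r2}-C_{r1})/m_r$, that is,
\begin{equation}\label{eq:threshold}
\dot u_r=\frac{2\kappa_r}{m_r}\,z_{r1}z_{r2}\,(b_r-U).
\end{equation}
The toll is designed to make the target an equilibrium. In terms of thresholds, this reads as follows.

\begin{obs}\label{obs:eqm}
For every state and each group $r$,
\begin{equation}\label{eq:eqm}
u_r>u_r^\ast\ \Longrightarrow\ b_r\le U^\ast,\qquad\quad
u_r<u_r^\ast\ \Longrightarrow\ b_r\ge U^\ast .
\end{equation}
\end{obs}
\begin{proof}
See Appendix.
\end{proof}

\begin{exa}[$m_1=m_2=\frac12$, $\theta_1=\frac12$, $\theta_2=\frac32$]\normalfont
In Fujishima's example the target is $z^\ast=(\frac12,0,\frac1{12},\frac5{12})$. Then $a_1=\frac9{14}$ and $a_2=\frac32$, so $b_1=\frac3{11}$ and $b_2=\frac16=U^\ast$. At interior states, \eqref{eq:threshold} gives the following directions of motion.
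\begin{center}
\begin{tabular}{c|ccc}
 & $U<b_2$ & $b_2<U<b_1$ & $U>b_1$\\ \hline
$u_1$ & rises & rises & falls\\
$u_2$ & rises & falls & falls
\end{tabular}
\end{center}
In both outer regions, $U$ moves toward the middle one. In the middle region, the groups sort themselves onto different paths.
\end{exa}

\subsection{Stability of the target}
A mass that starts at zero stays at zero, so global stability under replicator dynamics means Lyapunov stability together with convergence from all interior states. The next result contains both properties and also settles the initial states on the boundary.

\begin{obs}\label{obs:main}
Suppose $\theta_1\ne\theta_2$, and let $z(t)$ be any solution of \eqref{eq:replicator} in $Z$.
\begin{enumerate}
\item[(i)] The distance $\max_{r,k}|z_{rk}(t)-z_{rk}^\ast|$ is nonincreasing in $t$.
\item[(ii)] $z(t)\to z^\ast$ if and only if $z_{rk}(0)>0$ for every $(r,k)$ with $z^\ast_{rk}>0$.
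\end{enumerate}
In particular, the aggregate-based toll makes the targeted social optimum globally stable under replicator dynamics.
\end{obs}
\begin{proof}
See Appendix.
\end{proof}

\begin{rem}\normalfont
Heterogeneity is the premise of Fujishima's model, although it is not repeated in the statement of the theorem there. It cannot be dropped. If $\theta_1=\theta_2$, then $b_1=b_2=0$ and every point of the optimal segment $\{U=0\}$ is a rest point, so none of them attracts all interior states. Our proof uses heterogeneity only in its last sentence. When $\theta_1=\theta_2$, it still gives (i), and for the initial states in (ii) it gives a limit with $U=U^\ast$, which is a social optimum.
\end{rem}

\begin{rem}\label{rem:other}\normalfont
Part (i) and the ``if'' half of (ii) hold for any Lipschitz dynamics that leave $Z$ invariant and have two properties. First, $\dot u_r\ge0$ when $U\le b_r$, and $\dot u_r\le 0$ when $U\ge b_r$. Second, $\dot u_r\neq0$ when $z_{r1}z_{r2}>0$ and $U\ne b_r$. The proof uses only these properties, continuity, and the fact that positive masses stay positive. The last fact holds because invariance and the Lipschitz condition give $\dot z_{rk}\ge -Lz_{rk}$ for some constant $L$. An example is the Smith dynamics, $\dot z_{r1}=z_{r2}[C_{r2}-C_{r1}]_+-z_{r1}[C_{r1}-C_{r2}]_+$.
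\end{rem}

\section{Conclusion}
With two groups and two independent paths, the aggregate-based toll succeeds because it gives groups with different VOTs different thresholds, and global stability then follows from the directions of motion alone. The trapping argument uses the fact that there are only two thresholds, and we make no claim about more groups or larger networks.

\section*{Appendix}
\begin{proof}[Proof of Observation \ref{obs:sorting}]
By \eqref{eq:sw}, $z^\ast$ minimizes the product $(u_1+u_2)(\theta_1u_1+\theta_2u_2)$. Its factors are independent linear forms, so it takes negative values near $u=0$ and is therefore negative at $z^\ast$. If a path were empty at $z^\ast$, then $u^\ast=\pm(m_1,m_2)$ and the product would be positive. If $a_1=a_2$, the second factor would be $a_1x_1^\ast-a_2x_2^\ast=a_1U^\ast$ and the product would be nonnegative.
\end{proof}

\begin{proof}[Proof of Observation \ref{obs:eqm}]
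We have $-\partial SW/\partial z_{rk}=\theta_rx_k+\theta_1z_{1k}+\theta_2z_{2k}$, which equals $C_{rk}$ at $z^\ast$. By \eqref{eq:gap}, moving drivers of group $r$ from path 2 to path 1 at $z^\ast$ changes welfare at the rate $\kappa_r(b_r-U^\ast)$. If some state has $u_r>u_r^\ast$, this move is feasible, so optimality gives $b_r\le U^\ast$. The other implication is symmetric.
\end{proof}

\begin{proof}[Proof of Observation \ref{obs:main}]
{\it Stability.} At a given time, let $r$ be a group with the largest deviation $|u_r-u_r^\ast|$. If $u_r>u_r^\ast$, the other group's deviation cannot outweigh this one, so $U\ge U^\ast$. By \eqref{eq:eqm}, $U^\ast\ge b_r$, and hence $\dot u_r\le0$. Symmetrically, $u_r<u_r^\ast$ gives $\dot u_r\ge0$. Thus the continuous function $\max_r(u_r-u_r^\ast)^2$ has a nonpositive right derivative at all times and is nonincreasing. This proves (i), since $|z_{rk}-z_{rk}^\ast|=\frac12|u_r-u_r^\ast|$.

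\medskip
{\it Convergence.} Let $J$ be the closed interval between $b_1$ and $b_2$. By \eqref{eq:threshold}, $\dot U\le0$ above $J$ and $\dot U\ge0$ below $J$, so $U$ cannot leave $J$. Hence $U$ either lies in $J$ from some time on or stays on one side of $J$ forever. In both cases, each $b_r-U$ is eventually nonnegative or eventually nonpositive. Each $u_r$ is therefore eventually monotone, and $z(t)$ has a limit $\bar z$. We mark its coordinates with a bar.

\medskip
{\it The limit.} The condition in (ii) is necessary because zero masses stay zero. Assume that it holds. We claim that
\begin{equation}\label{eq:limit}
\bar u_r>u_r^\ast\ \Longrightarrow\ \bar U\le b_r\le U^\ast,\qquad\quad
\bar u_r<u_r^\ast\ \Longrightarrow\ U^\ast\le b_r\le\bar U .
\end{equation}
By symmetry, consider $\bar u_r>u_r^\ast$. Then $b_r\le U^\ast$ by \eqref{eq:eqm}. Also $\bar z_{r1}>0$ and $z_{r2}^\ast>0$, and the latter implies $z_{r2}(t)>0$ for all $t$. If $\bar U>b_r$, then $z_{r2}$ is eventually nondecreasing, so $\bar z_{r2}>0$ as well. By \eqref{eq:threshold}, $\dot u_r$ then tends to a negative number, which is impossible because $u_r$ is bounded. This proves \eqref{eq:limit}.

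Now suppose $\bar z\ne z^\ast$. After renaming the paths if necessary, $\bar u_r>u_r^\ast$ for some $r$. Then $\bar U\le U^\ast$ by \eqref{eq:limit}, so the other group $s$ has $\bar u_s<u_s^\ast$. Applying \eqref{eq:limit} to both groups yields
\[
\bar U\le b_r\le U^\ast\le b_s\le\bar U .
\]
Hence $b_1=b_2$, contrary to \eqref{eq:distinct}.
\end{proof}

\end{document}
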